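\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A short proof of descent and optimality for a Weiszfeld-like algorithm on a closed and convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The constrained Weber problem asks for the point of a closed and convex set whose weighted sum of distances to $m$ given vertices is smallest. In 2012 Torres introduced an iteration function $Q$ for this problem, defined also at the vertices. He showed that $Q$ lowers the objective function at every point that it moves, and he related its fixed points to the minimizer and to the KKT conditions.

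We give a short proof of these results, with the vertices included. It consists of adding two inequalities, one about the objective function and one about the length of the step. No auxiliary function has to be minimized, and neither subdifferential calculus nor the theory of the unconstrained algorithm is used.

As a consequence, the iterates converge to the solution unless the starting point is a vertex fixed by $Q$. An example shows that this exception is necessary.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider distinct vertices $a^1,\ldots,a^m\in\R^n$, not all on one line, with weights $w_1,\ldots,w_m>0$. Their Weber function is
\begin{equation*}
f(x)=\sum_{j=1}^m w_j\|x-a^j\|.
\end{equation*}
Given a nonempty, closed and convex set $\Omega\subset\R^n$, we study the problem
\begin{equation}
\label{problem}
\mathop{\mathrm{argmin}}_x\ f(x)\qquad\text{subject to}\quad x\in\Omega.
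\end{equation}
It has exactly one solution $x^*$, because $f$ is continuous, coercive and strictly convex.

For $\Omega=\R^n$ the classical method is the iteration of Weiszfeld \cite{weiszfeld}. In \cite{kuhn} Kuhn proved its descent property from the fact that each iterate minimizes an auxiliary quadratic function. Steps that leave a non-optimal vertex were given by Ostresh \cite{ostresh} and by Vardi and Zhang \cite{vardizhang}. In \cite{becksabach} Beck and Sabach simplified this theory and estimated the decrease of $f$, both at the vertices and away from them.

For the constrained problem, Torres \cite{torres} defined an iteration function $Q$ that projects the Weiszfeld point onto $\Omega$ or, at a vertex, shortens the step of Vardi and Zhang until it is feasible. His main results are a descent theorem \cite[Theorem 17]{torres} and, based on it, a characterization of the minimizer \cite[Theorem 21]{torres}. The proof goes through nine technical lemmas and the main theorem of \cite{vardizhang}.

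Away from the vertices, shorter arguments are known. Chi and Lange \cite{chilange} derived the projected iteration by majorization-minimization, and removed the singularities by smoothing $f$. The closest work is that of Nguyen \cite{nguyen}. He obtained descent by identifying the projected point as the constrained minimizer of Kuhn's quadratic \cite[Lemmas 3.2 and 3.3]{nguyen}, and characterized the fixed points by subdifferential calculus \cite[Theorem 2.2]{nguyen}. Neither paper treats the step of Torres at a vertex. To cover it along the same lines, one takes the nonsmooth auxiliary function of \cite{vardizhang}, determines its minimizer, and applies convexity along the shortened step.

Here we prove both theorems of Torres in full, without solving either auxiliary problem. Let $d=Q(x)-x$, and let $A(x)>0$ be the number defined in (\ref{AR}) below. At every feasible point, vertex or not, the first-order change of $f$ along $d$ is at most $-2A(x)\|d\|^2$, and the remainder is at most $A(x)\|d\|^2$. Adding the two bounds gives descent, and the characterization of the minimizer follows in a few lines.

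The simplification lies in this arrangement, since the ingredients are classical. The identity behind Lemma \ref{lemma: remainder} is a form of Kuhn's computation. Away from the vertices, the upper bound of that lemma is the usual quadratic majorization (see \cite{becksabach,chilange} and \cite[Lemma 3.4]{nguyen}), and the estimate of Theorem \ref{theorem: descent} is a case of \cite[Lemma 3.5]{nguyen}. Testing the projection inequality at the current point is also done in \cite[Lemma 9]{torres}. None of these results is assumed below.

Sections \ref{section: modified} and \ref{section: algorithm} recall the algorithms of \cite{vardizhang} and \cite{torres}. Section \ref{section: technical} contains the two inequalities, and Section \ref{section: convergence} deduces the theorems from them. An example is worked out in Section \ref{section: example}, and Section \ref{section: conclusions} concludes.

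Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $P_\Omega$ is the orthogonal projection onto $\Omega$.

\section{The modified Weiszfeld algorithm}
\label{section: modified}

Only definitions are needed from \cite{vardizhang}. For $x\in\R^n$ put
\begin{equation}
\label{AR}
A(x)=\sum_{j:\,a^j\neq x}\frac{w_j}{2\|x-a^j\|}>0,
\qquad
R(x)=\sum_{j:\,a^j\neq x}\frac{w_j\,(a^j-x)}{\|x-a^j\|}.
\end{equation}
Let $\eta(x)=w_k$ if $x=a^k$, and $\eta(x)=0$ if $x$ is not a vertex. The iteration function of Vardi and Zhang is
\begin{equation}
\label{T}
T(x)=
\begin{cases}
x+\left(1-\dfrac{\eta(x)}{\|R(x)\|}\right)\dfrac{R(x)}{2A(x)}, & \text{if }\|R(x)\|>\eta(x),\\[3mm]
x, & \text{otherwise}.
\end{cases}
\end{equation}
This is formula (10) of \cite{torres}, where $R$ is called $\widetilde R$ and $x+R(x)/(2A(x))$ is called $\widetilde T(x)$. If $x$ is not a vertex, it reduces to the Weiszfeld step
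\begin{equation}
\label{weiszfeld}
T(x)=x+\frac{R(x)}{2A(x)}.
\end{equation}

\section{The constrained algorithm}
\label{section: algorithm}

The iteration function $Q:\Omega\to\Omega$ of Torres is
\begin{equation*}
Q(x)=
\begin{cases}
P_\Omega(T(x)), & \text{if $x$ is not a vertex},\\
x+t(x)\,(T(x)-x), & \text{if $x$ is a vertex},
\end{cases}
\end{equation*}
where $t(x)$ is the largest $t\in[0,1]$ with $x+t\,(T(x)-x)\in\Omega$. This number exists because $\Omega$ is closed and contains $x$. In the notation of \cite{torres}, $t(a^k)=1-\lambda(a^k)$.

We state the algorithm of \cite{torres} without its stopping test.

\begin{algorithm}
\label{algorithm}
Choose $x^{(0)}\in\Omega$ with $f(x^{(0)})\le f(a^j)$ for every vertex $a^j\in\Omega$. For $l=1,2,\ldots$ set $x^{(l)}=Q(x^{(l-1)})$.
\end{algorithm}

We will use that $P_\Omega$ is continuous and that, for $z\in\R^n$ and $q\in\Omega$,
\begin{equation}
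\label{projection}
q=P_\Omega(z)\quad\Longleftrightarrow\quad\langle z-q,\,y-q\rangle\le0\ \text{ for all }y\in\Omega.
\end{equation}
Both facts are part of the projection theorem \cite[Section 2.1]{bertsekas}.

\section{Some definitions and technical results}
\label{section: technical}

For $x,d\in\R^n$ define
\begin{equation*}
D_x(d)=\eta(x)\|d\|-\langle R(x),d\rangle.
\end{equation*}
The first lemma shows that this is the first-order change of $f$ along $d$, and bounds the remainder.

\begin{lemma}
\label{lemma: remainder}
For all $x,d\in\R^n$ we have $0\le f(x+d)-f(x)-D_x(d)\le A(x)\|d\|^2$.
\end{lemma}

\begin{proof}
For $u\neq0$, the expansion $\|u+d\|^2=\|u\|^2+2\langle u,d\rangle+\|d\|^2$ can be written as
\begin{equation*}
\|u+d\|-\|u\|-\frac{\langle u,d\rangle}{\|u\|}
=\frac{\|d\|^2-\bigl(\|u+d\|-\|u\|\bigr)^2}{2\|u\|}.
\end{equation*}
By the triangle inequality, the numerator on the right lies between $0$ and $\|d\|^2$. Take $u=x-a^j$, multiply by $w_j$ and sum over the vertices $a^j\neq x$. A vertex equal to $x$ contributes exactly $\eta(x)\|d\|$ to $f(x+d)-f(x)$, so the left-hand sides add up to $f(x+d)-f(x)-D_x(d)$. \qed
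\end{proof}

The second lemma bounds the first-order change along a step of the algorithm.

\begin{lemma}
\label{lemma: step}
If $x\in\Omega$ and $d=Q(x)-x$, then $D_x(d)\le-2A(x)\|d\|^2$.
\end{lemma}

\begin{proof}
If $x$ is not a vertex, take $z=T(x)$, $q=x+d$ and $y=x$ in (\ref{projection}). By (\ref{weiszfeld}) this gives $\langle R(x)-2A(x)d,\,d\rangle\ge0$, which is the claim because $\eta(x)=0$.

If $x$ is a vertex, we may assume $d\neq0$. By (\ref{T}) and $t(x)\le1$, the vector $d$ is a positive multiple of $R(x)$ with $2A(x)\|d\|\le\|R(x)\|-\eta(x)$. Hence $D_x(d)=\bigl(\eta(x)-\|R(x)\|\bigr)\|d\|\le-2A(x)\|d\|^2$. \qed
\end{proof}

\section{Convergence to optimality results}
\label{section: convergence}

We begin with \cite[Theorem 17]{torres}, in a quantitative form.

\begin{theorem}
\label{theorem: descent}
For every $x\in\Omega$,
\begin{equation*}
f(Q(x))\le f(x)-A(x)\|Q(x)-x\|^2.
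\end{equation*}
In particular, $f(Q(x))<f(x)$ whenever $Q(x)\neq x$.
\end{theorem}

\begin{proof}
With $d=Q(x)-x$, Lemmas \ref{lemma: remainder} and \ref{lemma: step} give $f(x+d)-f(x)\le D_x(d)+A(x)\|d\|^2\le-A(x)\|d\|^2$. \qed
\end{proof}

The KKT conditions refer to a description of the feasible set of the form
\begin{equation}
\label{omega}
\Omega=\{y\in\R^n:\ g(y)\le0,\ h(y)=0\},
\end{equation}
where the components of $g:\R^n\to\R^s$ are convex and continuously differentiable, and $h:\R^n\to\R^p$ is affine. Let $x\in\Omega$ be different from the vertices, so that $f$ is smooth near $x$, and let $I=\{i:g_i(x)=0\}$. The point $x$ is \emph{regular} if the vectors $\nabla g_i(x)$, $i\in I$, and $\nabla h_1(x),\ldots,\nabla h_p(x)$ are linearly independent. It is a \emph{KKT point} if there are $\mu_i\ge0$ and $\nu_i\in\R$ with
\begin{equation*}
\nabla f(x)+\sum_{i\in I}\mu_i\nabla g_i(x)+\sum_{i=1}^p\nu_i\nabla h_i(x)=0.
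\end{equation*}
The Karush--Kuhn--Tucker theorem \cite[Section 4.3]{bazaraa} applies to any convex objective function that is differentiable at a regular point $x$. It states that $x$ minimizes this function on the set (\ref{omega}) if and only if $x$ is a KKT point.

The next theorem contains \cite[Theorem 21]{torres}.

\begin{theorem}
\label{theorem: equivalence}
Let $\Omega$ be closed and convex. For $x\in\Omega$ consider the statements:
\begin{enumerate}
\item[(a)] $x$ is a KKT point;
\item[(b)] $x$ solves problem (\ref{problem});
\item[(c)] $Q(x)=x$.
\end{enumerate}
Then (b) implies (c), whether or not $x$ is a vertex. If $x$ is not a vertex, (b) and (c) are equivalent. If, in addition, $\Omega$ is given by (\ref{omega}) and $x$ is regular, all three statements are equivalent.
\end{theorem}

\begin{proof}
Since $Q(x)\in\Omega$, Theorem \ref{theorem: descent} shows that (b) implies (c).

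Suppose that $x$ is not a vertex and that $Q(x)=x$. By (\ref{weiszfeld}) and (\ref{projection}), every $y\in\Omega$ satisfies $\langle R(x),y-x\rangle\le0$. Lemma \ref{lemma: remainder} then gives $f(y)-f(x)\ge D_x(y-x)\ge0$, which is (b).

Under the additional hypotheses, the equivalence of (a) and (b) is the Karush--Kuhn--Tucker theorem, exactly as in \cite{torres}. \qed
\end{proof}

This completes the proof of the main results of \cite{torres}. That paper also shows that the iterates have a convergent subsequence. The usual compactness argument (see \cite{kuhn}) gives convergence of the whole sequence. For sequences that avoid the vertices, compare \cite[Theorem 3.7]{nguyen}.

\begin{corollary}
\label{corollary: convergence}
The sequence generated by Algorithm \ref{algorithm} converges to $x^*$, except possibly when $x^{(0)}$ is a vertex and $Q(x^{(0)})=x^{(0)}$.
\end{corollary}

\begin{proof}
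If $Q$ fixes $x^{(0)}$ and this point is not a vertex, then $x^{(0)}=x^*$ by Theorem \ref{theorem: equivalence}. So let $x^{(1)}\neq x^{(0)}$. By Theorem \ref{theorem: descent}, the values $f(x^{(l)})$ are nonincreasing, with some limit $c\ge0$, and $f(x^{(1)})<f(x^{(0)})$. The compact set $K=\{y\in\Omega:f(y)\le f(x^{(1)})\}$ therefore contains $x^{(l)}$ for $l\ge1$. By the choice of $x^{(0)}$ it contains no vertex, so $Q$ is continuous on $K$.

If a subsequence $x^{(l_i)}$ tends to $z$, then $x^{(l_i+1)}$ tends to $Q(z)$, and $f(Q(z))=c=f(z)$. Theorem \ref{theorem: descent} gives $Q(z)=z$, and Theorem \ref{theorem: equivalence} gives $z=x^*$. Thus the sequence is bounded and $x^*$ is its only cluster point. \qed
\end{proof}

\section{A numerical example}
\label{section: example}

The following data in $\R^2$ show that the vertices must be excluded where we have excluded them:
\begin{equation*}
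a^1=(0,0),\quad a^2=(3,4),\quad a^3=(0,1),\qquad (w_1,w_2,w_3)=(1,5,1),\qquad \Omega=\{y:y_2\le0\}.
\end{equation*}
Here $R(a^1)=(3,5)$ and $\eta(a^1)=1$, so $T(a^1)$ is a positive multiple of $(3,5)$. The segment from $a^1$ to $T(a^1)$ meets $\Omega$ only at $a^1$, and hence $Q(a^1)=a^1$. However, $(1,0)$ is feasible and
\begin{equation*}
f(1,0)=1+10\sqrt5+\sqrt2<25<26=f(a^1).
\end{equation*}
So (c) does not imply (b) at a vertex. Moreover, $a^1$ is the only feasible vertex, and is therefore an admissible starting point for Algorithm \ref{algorithm}. The exception in Corollary \ref{corollary: convergence} cannot be removed.

\section{Conclusions}
\label{section: conclusions}

The descent theorem of Torres follows from a bound on the first-order remainder of $f$ and a bound on the step, each of which has the same form at every feasible point. The vertices require only the second paragraph of the proof of Lemma \ref{lemma: step}. The lower bound on the same remainder shows that a fixed point which is not a vertex is optimal, for any closed and convex feasible set. Smooth constraints and regularity serve only to express optimality through multipliers.

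With the starting rule of Algorithm \ref{algorithm}, the iterates fail to converge to the solution only if they start at a non-optimal vertex and never move.

\begin{thebibliography}{10}

\bibitem{bazaraa}
M.~S. Bazaraa, H.~D. Sherali, C.~M. Shetty, Nonlinear Programming: Theory and Algorithms, 3rd ed., Wiley, Hoboken, 2006.

\bibitem{becksabach}
A.~Beck, S.~Sabach, Weiszfeld's method: old and new results, J. Optim. Theory Appl. 164 (2015) 1--40.

\bibitem{bertsekas}
D.~P. Bertsekas, Nonlinear Programming, 2nd ed., Athena Scientific, Belmont, 1999.

\bibitem{chilange}
E.~C. Chi, K.~Lange, A look at the generalized Heron problem through the lens of majorization-minimization, Amer. Math. Monthly 121 (2014) 95--108, arXiv:1203.0578.

\bibitem{kuhn}
H.~W. Kuhn, A note on Fermat's problem, Math. Program. 4 (1973) 98--107.

\bibitem{nguyen}
S.~D. Nguyen, Constrained Fermat-Torricelli-Weber problem in real Hilbert spaces, arXiv:1806.04296 (2018).

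\bibitem{ostresh}
L.~M. Ostresh, On the convergence of a class of iterative methods for solving the Weber location problem, Oper. Res. 26 (1978) 597--609.

\bibitem{torres}
G.~A. Torres, A Weiszfeld-like algorithm for a Weber location problem constrained to a closed and convex set, arXiv:1204.1087 (2012).

\bibitem{vardizhang}
Y.~Vardi, C.-H. Zhang, A modified Weiszfeld algorithm for the Fermat-Weber location problem, Math. Program. 90 (2001) 559--566.

\bibitem{weiszfeld}
E.~Weiszfeld, Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum, T\^ohoku Math. J. 43 (1937) 355--386.

\end{thebibliography}

\end{document}
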